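# How much do oblique splits help for classifiers with bivariate boundaries?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bivariate decision trees use at most two attributes per split, which makes them easier to read than general oblique trees. We ask what this restriction costs when the classifier to be represented is itself bivariate. We consider exact representation, up to ties, on a product of real intervals. If such a classifier has an oblique tree of depth $D$, we show that it has a bivariate tree of depth $O(D^3\log^4 D)$, independently of the number of attributes and of the coefficients. For univariate classifiers and univariate trees, the worst case is $\Theta(D^2)$. Two is the largest number of attributes for which a polynomial bound holds: for every fixed $k\ge 3$, the worst case for $k$-variate classifiers and trees is $\Theta(2^D)$. The number of leaves behaves differently. There are axis-parallel classifiers with oblique trees of $S$ leaves for which every bivariate tree has $2^{\Omega(\sqrt S)}$ leaves. As a by-product, we show that linear queries reduce the depth of comparison trees for order-invariant problems at most quadratically, up to logarithmic factors.

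**Keywords** Decision trees · Bivariate oblique splits · Linear decision trees · Tree depth · Hyperplane arrangements

## 1 Introduction

An oblique decision tree on attributes $x_1,\dots,x_m$ branches on rules of the form

$$a_1x_1+\dots+a_mx_m\le b.$$

Such a split is *$k$-variate* if at most $k$ coefficients are non-zero. Bollwein and Westphal [1] argue for $k=2$, because bivariate splits can express ratios of attributes and can still be drawn and understood. In their experiments, bivariate trees are competitive in size with heuristically induced oblique trees. They also point out that the best oblique tree can never be worse than the best bivariate one. In this work, we ask how much better it can be.

If the class boundaries involve many attributes at once, a bivariate tree cannot represent them at all. We therefore consider the situation for which bivariate trees are designed, in which every piece of the boundary involves at most two attributes. A wider split is then never part of the boundary, and one might expect it to be useless.

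A simple example shows otherwise. Suppose that $n$ players meet in pairs and that $x_{ij}=1-x_{ji}$ is the share of points that player $i$ takes against player $j$. An outcome is positive if some player takes almost all points in every match. This rule is axis-parallel. Nevertheless, the total scores $\sum_j x_{ij}$ identify the only player worth checking, and we will see that they make the tree exponentially smaller.

Call a classifier *$k$-variate* if some $k$-variate tree represents it exactly, up to ties, on a product of open intervals. Table 1 summarizes our results.

**Table 1** Worst-case cost of using only $k$-variate splits for a $k$-variate classifier, over all numbers of attributes and all products of open intervals

| | Depth needed, given an oblique tree of depth $D$ | Leaves needed, given an oblique tree with $S$ leaves |
|---|---|---|
| $k=1$ | $\Theta(D^2)$ | at least $2^{\Omega(\sqrt S)}$ |
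| $k=2$ | between $\Omega(D^2)$ and $O(D^3\log^4D)$ | at least $2^{\Omega(\sqrt S)}$ |
| fixed $k\ge3$ | $\Theta(2^D)$ | $2^{\Theta(S)}$ |

The depth bounds the number of rules needed to explain a single prediction. With respect to this measure, two attributes per split mark a threshold. Univariate and bivariate splits represent their own classifiers within a polynomial of the best oblique depth, whereas trivariate splits do not.

## 2 Related work and contribution

Bivariate trees were studied by Lubinsky [2] and Bioch et al. [3] as a compromise between univariate trees and oblique trees such as those of OC1 [4]. The comparisons of the resulting trees in [1–3] are experimental.

In complexity theory, oblique trees are called linear decision trees. Yao [5] asked whether linear queries help for problems that depend only on the order of the inputs. Snir [6] gave a problem for which they do, while they give essentially no advantage for certain selection problems [7]. Moran et al. [8] reduce queries on a bounded number of inputs to order-invariant queries. These works are the closest predecessors of our question. We are not aware of an earlier general polynomial limit on the advantage of unrestricted linear queries that is independent of the number of inputs.

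The number of attributes per query has mainly been studied for $k$-SUM. There, $k$-variate queries require depth $\Omega(m^{\lceil k/2\rceil})$ [9], whereas $2k$-variate queries achieve $O(m\log^2m)$ [10]. For fixed $k$, this gap is polynomial. Kane et al. [11] locate a point among arbitrary $k$-variate hyperplanes with $2k$-variate queries, in depth polynomial in $m$ and logarithmic in the number of hyperplanes. Our upper bounds do not widen the splits and do not depend on $m$, which may be exponential in $D$.

Our proofs use several known ideas.

- Iterated jumps along flags of subspaces appear in the work of Varchenko and Gelfand [12], and counting the faces of leaves goes back to Yao and Rivest [13].
- Concentrating on maximal flags is analogous to querying monomials of maximal degree of a Boolean function, as done by Nisan and Smolensky and by Midrijānis (see [14]).
- Auerbach bases are a standard tool for weighting coordinates in $\ell_1$ regression [15].
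- Lemma 3 adapts Meiser's point location method [16] with vertical decompositions [17, 18]. It uses the fact that eliminating a variable preserves bivariate inequalities (see [19]).
- Theorem 3 adapts the pointer function of Göös et al. [20], and Theorem 5 uses a continuous version of the sink function [21].

Our contribution consists of the bounds in Table 1 and the bound for comparison trees in Corollary 1. The key step is Lemma 2, which finds an important attribute by examining a single leaf of the oblique tree.

## 3 Preliminaries

### 3.1 Trees and classifiers

A *box* is a product of non-empty open intervals, which may be unbounded. The feature space is a box $\Omega=I_1\times\dots\times I_m$. A *classifier* is a function $f:\Omega\to\mathbb R$ with finitely many values, the class labels.

Each internal node of a tree branches on the sign of a non-constant affine function, and each leaf carries a label. The *polyhedron* of a node is the open convex subset of $\mathbb R^m$ defined by the strict inequalities on its path. Its *region* is the intersection of this polyhedron with $\Omega$.

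A tree *computes* $f$ if it returns $f(x)$ for all $x\in\Omega$ outside a finite union of hyperplanes. Thus the treatment of ties is irrelevant. We write $D_k(f)$ and $S_k(f)$ for the least depth and the least number of leaves of a $k$-variate tree computing $f$. The corresponding quantities for unrestricted oblique trees are $D(f)$ and $S(f)$.

### 3.2 Jumps and flags

We need a description of the boundary of $f$ that does not depend on a particular tree. Let $Y$ be an affine subspace that meets $\Omega$. A *step function* $g$ on $Y$ is a real function that is constant on each cell into which a finite set $\mathcal A$ of hyperplanes of $Y$ divides $Y\cap\Omega$. We say that $\mathcal A$ *carries* $g$. Step functions that agree outside finitely many hyperplanes of $Y$ are identified, and words such as "constant" are understood accordingly.

For each hyperplane $Y'$ of $Y$ that meets $\Omega$, fix a vector $v$ parallel to $Y$ but not to $Y'$. The *jump* of $g$ across $Y'$ is

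$$\partial_{Y'}g(y):=\lim_{\epsilon\downarrow0}\big(g(y+\epsilon v)-g(y-\epsilon v)\big).$$

It is a step function on $Y'$, carried by the intersections of $Y'$ with the other members of $\mathcal A$. It is linear in $g$, and it vanishes if $Y'\notin\mathcal A$.

A *flag* of length $d(F)=d\ge1$ is a sequence $F=(Y_1,\dots,Y_d)$ of affine subspaces meeting $\Omega$, in which $Y_i$ is a hyperplane of $Y_{i-1}$ and $Y_0=\mathbb R^m$. We put

$$Y_F:=Y_d,\qquad \partial_Ff:=\partial_{Y_d}\cdots\partial_{Y_1}f.$$

The *support* $V_F$ is the set of attributes $j$ such that $Y_F$ is not invariant under translation along the $j$-th axis. Extending a flag can only enlarge its support.

Let $K\subseteq\Omega$ be open and convex. A flag is *active in $K$* if $\partial_Ff$ is non-zero on a non-empty relatively open subset of $Y_F\cap K$. It is *maximal in $K$* if it is active and has no active extension. Shrinking $K$ never makes an inactive flag active.

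**Lemma 1** *Let $T$ be any tree computing $f$, and let $K\subseteq\Omega$ be open and convex.*

*(a) Prefixes of active flags are active. If no flag is active in $K$, then $f$ is constant on $K$.*

*(b) If $F$ is maximal in $K$, then $Y_F\cap K$ meets no leaf polyhedron of $T$.*

*(c) If $F=(Y_1,\dots,Y_d)$ is active, then one root-to-leaf path of $T$ contains hyperplanes $h_1,\dots,h_d$ with $Y_i=h_1\cap\dots\cap h_i$ for all $i$.*

*Proof* A step function on $Y$ is constant on $Y\cap K$ if and only if all its jumps vanish inside $K$. Indeed, any two cells in the convex set $Y\cap K$ are joined by a sequence of cells in which consecutive ones share a facet inside $K$. This proves (a).

It also shows that, for a maximal flag, $\partial_Ff$ is a non-zero constant on $Y_F\cap K$. If a leaf polyhedron $P$ met this set, then $F$ would be active in $P\cap K$. This is impossible because $f$ is constant there, which proves (b).

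For (c), write $f$ as a linear combination of the indicator functions $\mathbf 1_P$ of the leaf regions. Then $\partial_F\mathbf 1_P\ne0$ for some leaf. The hyperplanes on its path carry $\mathbf 1_P$. By induction, their proper intersections with $Y_i$ carry $\partial_{Y_i}\cdots\partial_{Y_1}\mathbf 1_P$. Since the next jump is non-zero, $Y_{i+1}$ is one of these intersections. □

Suppose that $f$ is $k$-variate and has an oblique tree of depth $D$. Applying (c) to this tree and to a $k$-variate tree gives two facts.

- **(F1)** Active flags have length at most $D$. There are at most $2^D(D+1)^D$ of them, and they have at most $4^D$ distinct subspaces $Y_F$.
- **(F2)** If $F$ is active, then $Y_F$ is defined by $d(F)$ equations that are $k$-variate. In particular, $|V_F|\le kD$.

Moreover, every active flag of length one is a $k$-variate hyperplane that occurs in every tree for $f$. By (a), testing all these hyperplanes determines the label. This yields the elementary bounds

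$$D_k(f)\le S(f)-1\le 2^{D(f)}-1,\qquad S_k(f)\le2^{S(f)-1}.\tag{1}$$

## 4 From oblique trees to univariate and bivariate trees

### 4.1 General outline

A single oblique split cannot in general be simulated by finitely many bivariate splits. We therefore grow a new tree top-down, with the aim of removing all active flags. The oblique tree only serves to show that fast progress is possible.

By Lemma 1(b), maximal flags avoid all its leaves. In Section 4.2, we show that this forces many of them to share an attribute. For univariate classifiers, a median split on that attribute is enough (Section 4.3). For bivariate classifiers, we collect such attributes in a set $Q$ and remove flags once they are confined to a hyperplane on $Q$ (Sections 4.4 and 4.5).

### 4.2 Finding a frequent attribute

A *slice* of a box $B$ with support $V$ is a set

$$Z=\{x\in B: x_j=p_j\text{ for all }j\in V\},\qquad p\in B.$$

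**Lemma 2** *Let $T$ be an oblique tree of depth at most $D$, where $D\ge1$. Consider a non-empty finite family of slices of a box $B\subseteq\mathbb R^n$ with positive weights, none of which meets a leaf polyhedron of $T$. Then there is an attribute $j$ such that the slices whose support contains $j$ have at least a $1/(2D)$ fraction of the total weight.*

*Proof* Shrink $B$ to a bounded box that still contains the defining points $p$. After translating and scaling each attribute, we may assume $B=(-1,1)^n$. The union of the leaf polyhedra is dense, so one of them, say $P$, has the origin in its closure. Let $\Lambda$ be the span of the normal vectors on its path, and let $\rho=\dim\Lambda\le D$.

Choose $u_1,\dots,u_\rho\in\Lambda$ with $\|u_i\|_1\le1$ whose determinant, in some fixed basis of $\Lambda$, has maximal absolute value. By Cramer's rule, every $a\in\Lambda$ can be written as $\sum_i\lambda_iu_i$ with $|\lambda_i|\le\|a\|_1$. Hence the numbers $w_j:=\sum_i|u_{ij}|$ satisfy

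$$\sum_jw_j\le D,\qquad |a_j|\le w_j\|a\|_1\quad\text{for all }a\in\Lambda.\tag{2}$$

Let $Z$ be one of the slices, with support $V$ and defining point $p$. As $Z$ and $P$ are disjoint and convex, there is $a\ne0$ with $a^Tz\le a^Ty$ for all $z\in Z$ and $y\in P$. The set $P$ is invariant under translations in $\Lambda^\perp$, so $a\in\Lambda$.

Since the origin lies in the closure of $P$, we have $a^Tz\le0$ on $Z$. Taking the supremum over the coordinates outside $V$ gives

$$\sum_{j\notin V}|a_j|\le-\sum_{j\in V}a_jp_j\le\sum_{j\in V}|a_j|.$$

Thus $V$ contains at least half of $\|a\|_1$, and (2) implies $\sum_{j\in V}w_j\ge1/2$.

Let $W$ be the total weight, and let $W_j$ be the weight of the slices whose support contains $j$. Summing over the slices yields $\sum_jw_jW_j\ge W/2$. By (2), some $W_j$ is at least $W/(2D)$. □

### 4.3 Univariate classifiers

**Theorem 1** *Every univariate classifier $f$ on a box satisfies $D_1(f)\le17\,D(f)^2$.*

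*Proof* Let $D=D(f)\ge1$, the case $D=0$ being trivial. The region $K$ of each node of the new tree is a box. By (F2), each flag active in $K$ has a subspace $Y_F$ given by a set of at most $D$ equations $x_j=t$ on distinct attributes. Let $\mathcal E(K)$ be the family of all subsets of these sets of equations. This family can only shrink with $K$, and $|\mathcal E(\Omega)|\le8^D$ by (F1).

Suppose that $\mathcal E=\mathcal E(K)$ is non-empty. Assign to each $A\in\mathcal E$ an inclusion-maximal member $M(A)\supseteq A$. Such a member belongs to a maximal flag, because an active extension would have a strictly larger set of equations. By Lemma 1(b), it defines a slice of $K$ that avoids the leaves of an oblique tree of depth $D$.

Apply Lemma 2 with one slice of weight one for each $A$. We obtain an attribute $j$ such that $M(A)$ has an equation on $x_j$ for at least $|\mathcal E|/(2D)$ members $A$.

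Let $N_j$ be the number of members of $\mathcal E$ that have an equation on $x_j$. Each $A$ just counted either is such a member or becomes one when we add the equation of $M(A)$ on $x_j$. The latter operation is injective. Hence $2N_j\ge|\mathcal E|/(2D)$.

Split $x_j$ at a median of the $N_j$ corresponding thresholds. In each of the two open subregions, at least $N_j/2$ members disappear. Every split therefore multiplies $|\mathcal E|$ by at most $1-1/(8D)$. After $17D^2$ splits, at most $8^De^{-17D/8}<1$ members remain. By Lemma 1(a), $f$ is then constant on the region. □

### 4.4 Halving a family of bivariate hyperplanes

The next lemma takes the place of the median split.

**Lemma 3** *For every finite family of positively weighted bivariate hyperplanes in $\mathbb R^q$, there is a bivariate tree of depth $O(q\log^2(q+1))$ in which each leaf polyhedron meets hyperplanes of at most half the total weight.*

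*Proof* Draw $N\ge2q$ hyperplanes independently, with probabilities proportional to their weights. The tree first tests all of them. This gives a list of strict inequalities, numbered $1,\dots,N$, that hold for the input. It then eliminates the attributes one at a time.

When $p$ attributes remain, choose one, say $x_j$, that occurs in at most $2N/p$ inequalities of the list. Write these as $x_j>L_i$ or $x_j<U_i$. Each bound is an affine function of at most one other remaining attribute. With at most $2N/p$ bivariate splits, the tree finds a lower bound $L$ that is largest at the input and an upper bound $U$ that is smallest. No split is needed to compare functions whose difference is constant.

We *record* $x_j>L$ and $x_j<U$, as far as they exist. In the list, we replace $x_j>L_i$ by $L>L_i$ and $x_j<U_i$ by $U<U_i$, keeping their numbers, and we delete inequalities whose two sides differ by a constant. The new list is bivariate, does not contain $x_j$, and holds on the current open polyhedron. If this polyhedron is non-empty, the new list and the recorded bounds imply the old list.

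For a non-empty leaf polyhedron, let $\Delta$ be the set defined by all recorded bounds. Then $\Delta$ contains the leaf polyhedron. By backward induction, it satisfies the initial list, so it meets none of the sampled hyperplanes.

Describe $\Delta$ by a *code*. The code states the elimination order and, for each recorded bound, the number and initial orientation of the inequality from which it arose. There are at most $q!\,(2N+1)^{2q}$ codes. The current form of an inequality depends only on its initial form and on earlier recorded bounds. Hence a code, together with the at most $2q$ sampled hyperplanes that it names, determines at most one set $\Delta$.

Fix a code and condition on these hyperplanes. If $\Delta$ meets more than half of the weight, the other samples all miss it with probability at most $2^{-(N-2q)}$. The tree therefore fails to have the desired property with probability at most

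$$q!\,(2N+1)^{2q}\,2^{-(N-2q)}.$$

This is less than one for some $N=O(q\log(q+1))$. A successful sample gives a tree of depth at most $N+\sum_{p=1}^q2N/p=O(q\log^2(q+1))$. □

### 4.5 Bivariate classifiers

Let $f$ be bivariate, and let $T$ be an oblique tree of depth $D$ computing it. Each node of the new tree has a region $K$ and a set $Q$ of *selected* attributes. The splits on its path use only selected attributes, so

$$K=K_Q\times\prod_{j\notin Q}I_j$$

with $K_Q$ open and convex. Writing $\pi_j$ and $\pi_Q$ for coordinate projections, we maintain the following invariant.

- **(I)** For each $j\in Q$ and each flag $F$ active in $\Omega$, the interval $\pi_j(K)$ is contained in or disjoint from $\pi_j(Y_F\cap\Omega)$.

For fixed $j$, the intervals $\pi_j(Y_F\cap\Omega)$ have at most $2\cdot4^D$ finite endpoints by (F1). When $j$ is selected, a binary search among them establishes (I) with at most $2D+2$ univariate splits. Further splits preserve it.

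We call a flag that is active in $K$ *blocked* if $Y_F$ lies in a bivariate hyperplane that involves only attributes of $Q$. Otherwise, we call it *free*.

**Lemma 4** *If (I) holds and $F$ is free, then $\pi_Q(Y_F\cap K)=K_Q$.*

*Proof* By (F2), $Y_F$ is defined by bivariate equations. Form a graph on all attributes, with an edge for each equation that has two non-zero coefficients. Then $Y_F$ is the product of the solution sets of the connected components.

Within a component, each coordinate determines all others. The solution set is therefore a point, or a line on which no coordinate is constant. Since $F$ is free, a component of the first kind contains no attribute of $Q$, and one of the second kind contains at most one.

Let $y\in K_Q$. As $Y_F$ meets $K$, invariant (I) gives $y_j\in\pi_j(Y_F\cap\Omega)$ for every $j\in Q$. On the component containing $j$, take the coordinates of a point of $Y_F\cap\Omega$ whose $j$-th coordinate is $y_j$. On components disjoint from $Q$, take those of any point of $Y_F\cap\Omega$. The resulting point lies in $Y_F\cap K$ and projects to $y$. □

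We measure progress by weights and a potential:

$$\omega(F):=2^{\,d(F)+|V_F\setminus Q|},\qquad \Phi:=\sum_{F\text{ active in }K}\omega(F).$$

Neither selecting an attribute nor splitting a region increases $\Phi$. The construction is summarized in Algorithm 1. Nodes with empty regions receive an arbitrary label.

**Algorithm 1** Construction of a bivariate tree.

```
1  Create a root with K = Ω and Q = ∅;
2  while some leaf (K, Q) has an active flag do
3      if the free maximal flags have weight at least Φ/4 then
4          Step A: Add to Q the attribute j ∉ Q for which the active
           flags with j ∈ V_F have the largest weight, and restore (I)
           by a binary search on x_j;
5      else
6          Step B: For each blocked flag F, choose a bivariate hyperplane
           on Q that contains Y_F and give it weight ω(F). Append the
           tree of Lemma 3 for this family;
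7      end
8  end
9  Label each leaf with the constant value of f on its region;
```

**Theorem 2** *Every bivariate classifier $f$ on a box that has an oblique tree of depth $D\ge2$ satisfies*

$$D_2(f)=O(D^3\log^4D),$$

*where the implied constant is absolute.*

*Proof* By (F1) and (F2), the initial potential $\Phi_0$ is at most $16^D(D+1)^D$. Hence $\log\Phi_0=O(D\log D)$. As long as some flag is active, $\Phi\ge2$.

Extending a flag by one step at least doubles its weight. The prefixes of $F$, including $F$ itself, therefore have total weight at most $2\omega(F)$. Every active flag is a prefix of a maximal one, so the maximal flags have weight at least $\Phi/2$.

*Step A.* Choose $y\in K_Q$ outside all hyperplanes of $T$ that involve only attributes of $Q$. Substitute $x_Q=y$ in $T$ and bypass the splits that become constant. This gives a tree of depth at most $D$ on the remaining attributes, whose leaf polyhedra are sections of those of $T$. Some attribute does remain, since otherwise every active flag would be blocked.

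For each free maximal flag $F$, Lemma 4 provides $p\in Y_F\cap K$ with $p_Q=y$. Let $Z_F$ be the slice of $\prod_{j\notin Q}I_j$ through the remaining coordinates of $p$, with support $V_F\setminus Q$. Then $\{y\}\times Z_F\subseteq Y_F\cap K$. By Lemma 1(b), $Z_F$ avoids the leaves of the restricted tree.

Lemma 2 gives an attribute $j\notin Q$ that lies in the supports of flags of total weight at least $\Phi/(8D)$. Selecting $j$ halves their weights. Step A therefore multiplies $\Phi$ by at most $1-1/(16D)$.

*Step B.* Here the blocked flags have weight at least $\Phi/4$. In every leaf of the appended tree, flags with at least half of this weight become inactive, because the hyperplanes containing their subspaces miss the leaf. Step B therefore multiplies $\Phi$ by at most $7/8$.

It follows that every path contains $O(D^2\log D)$ steps of type A and $O(D\log D)$ steps of type B. In particular, $|Q|=O(D^2\log D)$. A step of type A adds depth $O(D)$, and one of type B adds depth

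$$O\big(|Q|\log^2(|Q|+1)\big)=O(D^2\log^3D).$$

The total depth is $O(D^3\log^4D)$. The tree computes $f$ by Lemma 1(a). □

### 4.6 Comparison trees

A classifier on $\mathbb R^m$ is *order-invariant* if its value at points with distinct coordinates depends only on the order of these coordinates. This is the setting of Yao's question [5, 6].

**Corollary 1** *If an order-invariant classifier on $\mathbb R^m$ has an oblique tree of depth $D\ge2$, then it is computed by a tree of depth $O(D^2\log^2D)$ whose splits are comparisons $x_i<x_j$.*

*Proof* A sorting tree computes the classifier. By Lemma 1(c), the subspace of every active flag is thus defined by equations $x_i=x_j$. It follows that $\pi_j(Y_F)=\mathbb R$, so (I) holds automatically.

In Step A, replace the binary search by a binary insertion of $x_j$ into the sorted list of selected attributes. The subspace of a blocked flag would lie in a hyperplane $x_i=x_j$ with distinct $i,j\in Q$, and no such hyperplane meets $K$. Hence Step B never occurs. There are $O(D^2\log D)$ insertions, each using $O(\log D)$ comparisons. □

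## 5 Lower bounds

All classifiers in this section have the two labels $0$ and $1$.

### 5.1 A quadratic gap in depth

**Theorem 3** *For every even $n\ge6$, there is a univariate classifier $f$ on $(0,1)^{4n^2}$ with $D(f)\le6n$ and $D_r(f)\ge n^2/(2r)$ for every $r\ge1$.*

*Proof* Write $[n]=\{1,\dots,n\}$. We first choose a map $h:\{0,1\}^{3n}\to[n]^n$ with the following property. For every set $J$ of at most $n$ bit positions and all sets $R_1,\dots,R_n\subseteq[n]$ of size at least $n/2$, there is a string $b$ with ones on $J$ such that $h(b)\in R_1\times\dots\times R_n$. A uniformly random map fails with probability at most

$$2^{3n+n^2}(1-2^{-n})^{4^n}\le2^{3n+n^2}e^{-2^n}<1.$$

The attributes form $n$ blocks. Block $i$ consists of $x_{i,1},\dots,x_{i,n}$ and $3n$ further attributes. Comparing the latter with $1/2$ gives a string $b^i$, with a one for each attribute above $1/2$.

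Let $\delta=1/(2n)$. Call a value *low* if it is below $\delta$ and *high* if it is above $1-\delta$. Block $i$ *wins* if $x_{i,1},\dots,x_{i,n}$ are high and $x_{j,h_j(b^i)}$ is low for every $j\ne i$. Let $f=1$ exactly if some block wins. This classifier is univariate.

If block $i$ wins, then $\sum_tx_{i,t}>n-1/2$, while the corresponding sum of every other block is below $n-1+\delta$. Thus $n$ oblique splits leave at most one possible winner. Reading its string and checking its conditions takes $5n-1$ further splits, so $D(f)\le6n$.

Now take an $r$-variate tree computing $f$. Fix one low and one high value for each attribute, such that none of the resulting points lies on a hyperplane of the tree or in its exceptional set. Almost every choice has this property. An adversary reveals attributes as they occur in splits. In each block, it makes the first $n/2$ revealed attributes high and all later ones low.

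Suppose that a leaf is reached with fewer than $n^2/2$ attributes revealed. If all other attributes are made low, then no block wins.

On the other hand, some block $i$ has fewer than $n/2$ revealed attributes, all of them high. Keep the previous completion outside this block. For $j\ne i$, the set $R_j=\{t:x_{j,t}\text{ is low}\}$ has size at least $n/2$. Make $x_{i,1},\dots,x_{i,n}$ high, and use the property of $h$ to complete $b^i$ so that $h_j(b^i)\in R_j$ for all $j\ne i$. Now block $i$ wins.

Both completions reach the same leaf, a contradiction. Since each split reveals at most $r$ attributes, the depth is at least $n^2/(2r)$. □

Thus Theorem 1 is optimal up to a constant factor, and the exponent in Theorem 2 cannot be reduced below two.

### 5.2 An exponential gap for trivariate classifiers

Lemmas 3 and 4 rest on the fact that eliminating attributes from bivariate constraints yields bivariate constraints. Trivariate constraints, in contrast, can express long sums by means of auxiliary attributes.

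**Theorem 4** *For all $r\ge3$ and $N\ge2$, there is a trivariate classifier $f$ on $\mathbb R^m$, with $m=O(rN)$, such that*

$$D(f)\le\lceil\log_2N\rceil+4r+6,\qquad S(f)\le(4r+7)N,$$

*whereas $S_r(f)\ge2^N$ and hence $D_r(f)\ge N$.*

*Proof* Let $n=2r+2$. Take attributes $y_1,\dots,y_n$, and put

$$u=y_1+\dots+y_{r+1},\qquad v=y_{r+2}+\dots+y_n.$$

A *chain* for a linear form $\ell=\sum_tc_ty_t$ consists of new attributes $z_1,\dots,z_n$ and the trivariate inequalities

$$z_1<c_1y_1,\qquad z_t<z_{t-1}+c_ty_t\quad(t=2,\dots,n),\qquad z_n>0.$$

For given $y$, these have a solution if and only if $\ell(y)>0$.

For each $i\in\{1,\dots,N\}$, introduce one chain for $v-iu$ and one for $(i+1)u-v$. Denote their attributes by $z^i\in\mathbb R^{2n}$. Let $C_i\subseteq\mathbb R^m$ be the non-empty open cone defined by their $2n+2$ inequalities, and let $f$ be the indicator function of $C_1\cup\dots\cup C_N$.

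On $C_i$, we have $u>0$ and $iu<v<(i+1)u$. A binary search with splits $v<tu$ therefore leaves a single index $i$ for which the input can belong to $C_i$. Testing the inequalities of $C_i$ in turn proves both upper bounds.

For the lower bound, fix an $r$-variate tree computing $f$, and let $Y=\{u=v=0\}\subseteq\mathbb R^m$. A hyperplane containing $Y$ has the form $\alpha u+\beta v=0$ and involves at least $r+1$ attributes. Hence no hyperplane of the tree contains $Y$.

For $y$ with $u=v=0$, let $\bar z^i(y)$ be the vector of partial sums that turns all inequalities of $C_i$ into equations. For $\sigma\in\{-1,1\}^N$ and $w^1,\dots,w^N\in\mathbb R^{2n}$, define

$$x^\sigma:=\big(y,\ \bar z^1(y)+\sigma_1w^1,\ \dots,\ \bar z^N(y)+\sigma_Nw^N\big).$$

For each $\sigma$, the map $(y,w)\mapsto x^\sigma$ is a linear bijection of $Y$. We can thus choose $(y,w)$ so that no $x^\sigma$ lies on a hyperplane of the tree.

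Suppose that $x^\sigma$ and $x^\tau$ lie in the same leaf polyhedron $P$ and that $\sigma_i\ne\tau_i$. Their midpoint $x$ lies in $P$, and all inequalities of $C_i$ are tight at $x$. For $c\in C_i$ and small $\epsilon>0$, we get $x+\epsilon c\in P\cap C_i$. Since $u=0$ at $x$, the set $P$ also meets $\{u<0\}$, where $f=0$.

Both labels then occur on non-empty open subsets of $P$, which is impossible. The $2^N$ points $x^\sigma$ therefore reach distinct leaves. □

A trivariate classifier is $k$-variate for every $k\ge3$. For fixed $k$, Theorem 4 with $r=k$ and the bounds (1) thus give the last row of Table 1.

### 5.3 An exponential gap in size for axis-parallel classifiers

Finally, we return to the example from the introduction.

**Theorem 5** *For every $n\ge3$, there is a univariate classifier $f$ on $(0,1)^{\binom n2}$ with $S(f)\le n^2+1$ and $S_r(f)\ge2^{n/(2r)}$ for every $r\ge1$.*

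*Proof* The attributes are $x_{ij}$ for $1\le i<j\le n$, and we write $x_{ji}=1-x_{ij}$. Let $\delta=1/(2n)$, and let $f$ be the indicator function of the union of the boxes

$$B_i=\{x: x_{ij}>1-\delta\text{ for all }j\ne i\},\qquad i=1,\dots,n.$$

The inequality $\sum_{j\ne i}x_{ij}>n-3/2$ holds on $B_i$ and fails on every other box. An oblique tree tests these $n$ inequalities in turn. At the first success, it tests the $n-1$ inequalities of the corresponding box. This tree has $n^2+1$ leaves.

Now take a smallest $r$-variate tree computing $f$. All its leaf regions are non-empty. If a leaf has depth less than $n/(2r)$, then its path involves fewer than $n/2$ attributes. There is then an index $i$ such that no $x_{ij}$ occurs on the path, and these attributes can be changed freely within the leaf region.

Choosing all of them above $1-\delta$ gives $f=1$. Choosing all of them in $(\delta,1-\delta)$ excludes every box and gives $f=0$. Both labels thus occur on open subsets of the region, a contradiction. Hence every leaf has depth at least $n/(2r)$, and there are at least $2^{n/(2r)}$ leaves. □

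The oblique tree in this proof is very unbalanced, and it has to be. If a bivariate classifier has an oblique tree with $S$ leaves and depth $O(\log S)$, then Theorem 2 provides a bivariate tree whose size is quasi-polynomial in $S$.

## 6 Conclusion and future work

Splits on many attributes can help even when no class boundary requires them. For univariate and bivariate classifiers on a box, they can reduce the number of leaves exponentially, but the depth only polynomially. From three attributes on, the reduction in depth can be exponential as well. This gives a structural reason for considering bivariate splits, in addition to their readability.

Our results concern the best trees that represent a classifier on the whole feature space. They make no claim about trees that only fit a finite training set, or about the trees found by greedy induction.

Two quantitative questions remain open. The optimal exponent for the depth of bivariate trees lies between two and three. For $k\le2$, the worst-case number of leaves lies between $2^{\Omega(\sqrt S)}$ and $2^{S-1}$.
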